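\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{How Wide a Blur Can the Maximum Entropy on the Mean Method Remove from a Random Barcode?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum entropy on the mean (MEM) is a convex deblurring method valued for its tolerance of large blurs and for the freedom it leaves in the choice of prior. We study how much this freedom can achieve. A uniformly random binary $n\times n$ image is observed through a periodic Gaussian blur of width $w\to\infty$, with white noise of size $e^{-L}$ and $w^2\le n\le e^{\sqrt w}$. Recovery means that the MEM estimate has $\ell^1$ error below one. Priors with independent, uniformly bounded pixels, including the true law of the image, require $L\ge(\pi-o(1))w^2$. For the best translation-invariant Ising prior of interaction range $r\ge(\log n)^3$, we prove matching upper and lower bounds: recovery sets in when $L$ is of order $w^2r^{-2/3}+w$. No method succeeds for $L\le w/10$. A deliberately incorrect prior therefore gives MEM the optimal order in $L$, and among these Ising priors a range of order $w^{3/2}$ is necessary and sufficient for this. We make no claim of computational efficiency.
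\end{abstract}

\section{Introduction}

Barcodes are a natural test for a deblurring method, since the knowledge that each pixel is black or white can replace frequencies that the blur has destroyed. Rioux, Choksi, Hoheisel, Mar\'echal and Scarvelis \cite{MEM,Barcodes} obtained striking reconstructions of heavily blurred barcodes, text and photographs with \emph{maximum entropy on the mean} (MEM). Given a convolution matrix $C$, data $b\in\R^d$, a prior $\mu$ and a fidelity parameter $\alpha>0$, their estimate is
\begin{equation}\label{eq:mem}
\bar x=\E_{\bar\rho}[X],\qquad
\bar\rho=\underset{\rho}{\arg\min}\left\{\mathcal K(\rho,\mu)+\frac\alpha2\norm{b-C\E_\rho[X]}_2^2\right\},
\end{equation}
where $\rho$ ranges over probability measures and $\mathcal K$ is the Kullback--Leibler divergence. They prove that $b\mapsto\bar x$ is Lipschitz with constant $2/\sigma_{\min}(C)$ for every prior \cite[Thm.~3]{MEM}. Their priors have independent pixels, and they propose correlated priors as a way to go further \cite[Sec.~6]{MEM}.

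For a Gaussian blur of width $w$, the value $\sigma_{\min}(C)$ is about $e^{-\pi^2w^2}$. The stability estimate therefore covers noise of size $e^{-L}$ only when $L$ exceeds about $\pi^2w^2$. In this article we ask how far a better prior can lower this requirement, and how much correlation that prior must carry.

We take the ground truth to be a uniformly random barcode, and we say that it is recovered if $\bar x$ has $\ell^1$ error below one. For $w\to\infty$ and image side $w^2\le n\le e^{\sqrt w}$, the answers are as follows.

\begin{center}
\begin{tabular}{l|l|l}
Class of priors & Necessary & Sufficient\\ \hline
independent pixels in $[-2,2]$ & $L\ge(\pi-o(1))w^2$ & $L\ge(\pi^2+o(1))w^2$\\
Markov, range $r\le\sqrt w$ & $L\ge(\pi-o(1))w^2/(r+1)^2$ & \\
Ising, range $r\ge(\log n)^3$ & $L\ge c_*(w^2r^{-2/3}+w)$ & $L\ge c^*(w^2r^{-2/3}+w)$\\
any prior, or any other method & $L\ge w/10$ & $L\ge 2c^*w$
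\end{tabular}
\end{center}

Here $c_*,c^*$ are absolute constants, and the Ising priors are translation invariant. The third line is the main result (Theorem~\ref{thm:ising}). Three consequences, valid in this regime, deserve mention.
\begin{itemize}
\item With independent pixels, the exponent $\pi^2w^2$ suggested by \cite{MEM} can be improved by a factor of at most $\pi$.
\item The true law of the barcode has independent pixels, so it is a poor prior for MEM. It needs $L$ of order $w^2$, whereas a suitable Ising prior needs only order $w$.
\item The gain from correlation obeys a cube-root law. At noise level $e^{-L}$, the widest blur that Ising priors of range $r$ can remove has order $\min\{r^{1/3}\sqrt L,\,L\}$.
\end{itemize}

The exponent $2/3$ comes from comparing two scales. MEM tilts the prior by a field that is almost band-limited, to a band of width $\theta\approx\sqrt L/w$. A typical barcode can be altered in ways that such a field detects only at size $e^{-c/\theta^2}$. If the true barcode is to be the most probable one, the prior must be nearly indifferent to these alterations. However, an interaction of range $r$ responds to \emph{every} nonzero alteration with relative size at least $e^{-Kr^{2/3}}$. This forces $\theta^{-2}\lesssim r^{2/3}$. The same bound on the response of a filter also produces a prior that succeeds.

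Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:ising} determines the threshold for Ising priors, and Section~\ref{sec:general} treats product priors and general Markov priors. Section~\ref{sec:role} discusses extensions and what remains open.

\subsection{Earlier Work}

The theory of MEM has been developed since \cite{MEM} through its connection with Cram\'er rate functions \cite{Cramer}. Priors learned from samples were analysed in \cite{Data}, and a parametric convergence rate was obtained in \cite{Empirical}. These last two papers compare the estimate with the one given by the true prior. They do not ask which prior is best.

For binary signals, Donoho and Tanner \cite{DT} showed that box constraints give uniqueness from about $d/2$ noiseless measurements in general position. Their proof rests on the sign-pattern count of Wendel and Cover \cite{Wendel,Cover}. Section~\ref{sec:general} adapts that count to noisy data and arbitrary product priors. Mao \cite{Mao} studied the box relaxation for Fourier data. Levinson, Markel and Triantafillou \cite{LM,LMT} proved uniqueness from far fewer Fourier coefficients for special image sizes, and gave nonconvex algorithms. Lower bounds over large classes of convex penalties are known for Gaussian and rotationally invariant random designs \cite{CM,TYR}, which exclude convolutions. We know of no earlier result that relates the interaction range of a prior to the blur it can remove.

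Several of our tools are borrowed. Lemma~\ref{lem:filter} is a weighted, two-variable form of the harmonic measure argument of Borwein and Erd\'elyi \cite{BE}. Their inequality was previously applied one variable at a time in \cite{KMMP}. The pigeonhole argument on moments is the classical one from the Prouhet--Tarry--Escott problem. Our successful prior uses the lifting to a paraboloid familiar from Delaunay triangulations \cite{ES}. Wainwright \cite{Wainwright} observed in another setting that an incorrect model can help a convex approximation.

\section{Preliminaries}\label{sec:prelim}

Pixels are indexed by the torus $\Z_n^2$, and $d=n^2$. Black and white are coded as $\pm1$. Frequencies are the points $\xi\in\frac{2\pi}{n}\Z^2\cap(-\pi,\pi]^2$, and $\hat f(\xi)=\sum_pf_pe^{-i\ip{\xi}{p}}$. We write $P_\theta$ for the orthogonal projection onto the frequencies with $|\xi|_\infty\le\theta$.

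Let $C$ be convolution with the periodization of $p\mapsto e^{-|p|^2/2w^2}$, normalized to have sum one. Its eigenvalues $\hat c(\xi)$ lie in $(0,1]$. By Poisson summation, $\hat c(\xi)e^{w^2|\xi|^2/2}$ is the product over $t=\xi_1,\xi_2$ of
\[
\sum_{j\in\Z}e^{-2\pi^2w^2j^2}\cosh(2\pi jw^2t)\Big/\sum_{j\in\Z}e^{-2\pi^2w^2j^2}.
\]
For $w\ge1$ and $|t|\le\pi$, this ratio lies between $1$ and $\sum_je^{-2\pi^2j(j+1)}<2.1$. Hence
\begin{equation}\label{eq:symbol}
e^{-w^2|\xi|^2/2}\le\hat c(\xi)\le5e^{-w^2|\xi|^2/2}.
\end{equation}
The data are
\[
b=Cx+\eta,\qquad x\text{ uniform on }\{-1,1\}^d,\qquad \eta\sim N(0,\sigma^2I),\qquad\sigma=e^{-L}\le1,
\]
with $x$ and $\eta$ independent. Throughout,
\begin{equation}\label{eq:regime}
w\to\infty,\qquad w^2\le n\le e^{\sqrt w},
\end{equation}
and inequalities are asserted for all large $w$. \emph{With high probability} means with probability tending to one, uniformly in the other parameters and in the prior. For example, $\norm\eta_2\le2\sigma n$ with high probability.

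We consider three classes of priors. A prior may depend on $n$, $w$ and $\sigma$, but not on $x$ or $\eta$.
\begin{itemize}
\item A \emph{product prior} has independent pixels, with arbitrary laws on $[-2,2]$.
\item A \emph{Markov prior of range $r$} is a law $\mu(z)\propto e^{-H(z)}$ on $\{-1,1\}^d$. Here $H$ is a sum of real functions, each depending on a set of pixels of $\ell^\infty$-diameter at most $r$.
\item An \emph{Ising prior of range $r$} is the special case
\begin{equation}\label{eq:ising}
H(z)=H_J(z)-\beta\sum_pz_p,\qquad H_J(z)=\tfrac12\ip{z}{J*z},
\end{equation}
where $J$ is even and $J_a=0$ for $|a|_\infty>r$. The signs and sizes of $J$ and $\beta$ are unrestricted. The entry $J_0$ only adds a constant to $H$.
\end{itemize}

The duality theorem \cite[Thm.~2]{MEM} states that, for a compactly supported prior, the minimizer in \eqref{eq:mem} satisfies $d\bar\rho\propto e^{\ip{C^T\bar\lambda}{\cdot}}d\mu$. Here $\bar\lambda$ maximizes $\ip b\lambda-\frac1{2\alpha}\norm\lambda_2^2-\log\int e^{\ip{C^T\lambda}{\cdot}}d\mu$. Setting the gradient of this function to zero gives
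\begin{equation}\label{eq:field}
d\bar\rho\propto e^{\ip u\cdot}\,d\mu,\qquad u=\alpha C^T\big(\eta+C(x-\bar x)\big).
\end{equation}

We say that MEM \emph{recovers} $x$ if $\norm{\bar x-x}_1<1$. For a prior on $\{-1,1\}^d$ we have $\norm{\bar x-x}_1=\E_{\bar\rho}\norm{X-x}_1$, and so
\begin{equation}\label{eq:mode}
2\,\bar\rho(X\ne x)\le\norm{\bar x-x}_1\le2d\,\bar\rho(X\ne x).
\end{equation}
In particular, recovery implies that $x$ is the unique mode of $\bar\rho$.

\section{The Threshold for Ising Priors}\label{sec:ising}

\begin{theorem}\label{thm:ising}
There are absolute constants $c_*,c^*>0$ with the following property. Assume \eqref{eq:regime}, let $r\ge(\log n)^3$ be an integer, and put $L_r=w^2r^{-2/3}+w$.
\begin{enumerate}
\item[(i)] Let $L\le c_*L_r$. For every Ising prior of range $r$ and every rule for choosing $\alpha$ from $b$, MEM fails to recover $x$ with high probability.
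\item[(ii)] Let $L\ge c^*L_r$. For a suitable Ising prior of range $r$ and a suitable $\alpha$, MEM recovers $x$ with high probability.
\item[(iii)] Let $L\le w/10$. Every estimator based on $b$ differs from $x$ with high probability.
\end{enumerate}
\end{theorem}

Part (iii) is a routine count, included to show where the improvement ends. We prepare the proof with five lemmas. Since $\log n\le r^{1/3}$ and $r\to\infty$, every fixed power of $n$ is $e^{o(r^{2/3})}$. We use this repeatedly.

\subsection{The Response of a Filter to an Integer Array}

In this subsection arrays live on $\Z^2$, and convolutions are not periodic.

\begin{lemma}\label{lem:filter}
There is an absolute constant $K_0\ge1$ with the following property. Let $n\ge2$ and $1\le D\le n$. Let $A$ be a real array supported in a square of side length $D$. Let $g\ne0$ be an integer array with $\norm g_\infty\le2$, supported in a translate of $[0,n)^2$. Then
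\[
\norm{A*g}_\infty\ge\norm A_\infty\exp\big(-K_0(D^{2/3}+D^{1/3}\log n)\big).
\]
\end{lemma}

\begin{proof}
Put $\phi=\frac12D^{-1/3}$ and $\varrho=1-\phi$. For $|\zeta|=\varrho$, let $\omega_\zeta$ be the Poisson measure of $\zeta$ on the unit circle. Its density with respect to normalized arc length $m$ is at most $2/\phi$.

\emph{One variable.} Let $f\ne0$ be a polynomial with coefficients in $\{0,\pm1,\pm2\}$. We claim that
\begin{equation}\label{eq:onevar}
\int\log|f|\,d\omega_\zeta\ge-K/\phi
\end{equation}
for an absolute constant $K$. After dividing by a power of $z$ and rotating, we may assume that $\zeta=\varrho$, that $|f(0)|\ge1$, and that $|f(z)|\le2/(1-|z|)$ in the unit disc.

Let $\nu_0$ and $\nu_\varrho$ be the harmonic measures of the disc $|z-\frac14|<\frac34$ at $0$ and at $\varrho$. The density of $\nu_0$ lies in $[\frac12,2]$, and that of $\nu_\varrho$ is at most $3/(2\phi)$. Thus $\nu_\varrho\le(3/\phi)\nu_0$. At the boundary point $z=\frac14+\frac34e^{it}$ we have $1-|z|\ge\frac3{16}(1-\cos t)$. Since $\log(1-\cos t)$ is integrable, $\int\log^+|f|\,d\nu_0\le K/3$ for an absolute $K$. Subharmonicity gives $\int\log|f|\,d\nu_0\ge\log|f(0)|\ge0$. Hence $\int\log^-|f|\,d\nu_0\le K/3$, and therefore $\int\log|f|\,d\nu_\varrho\ge-K/\phi$.

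Form $f^\circ$ from $f$ by replacing each factor $z-a$ with $|a|<1$ by $1-\bar az$. Then $f^\circ$ has no zeros in the open unit disc, and $|f^\circ|\ge|f|$ there, with equality on the circle. So
\[
\int\log|f|\,d\omega_\varrho=\log|f^\circ(\varrho)|=\int\log|f^\circ|\,d\nu_\varrho\ge\int\log|f|\,d\nu_\varrho,
\]
which proves \eqref{eq:onevar}.

\emph{Two variables.} Assume $A\neq0$. Translate the arrays and regard them as polynomials in $(z_1,z_2)$. We can arrange that $A$ has degree at most $D$ in each variable and that $g_0(z_2):=g(0,z_2)$ is not identically zero. Let $(\zeta_1,\zeta_2)$ maximize $|A|$ on $|z_1|=|z_2|=\varrho$, and put $\omega=\omega_{\zeta_1}\otimes\omega_{\zeta_2}$. Subharmonicity in each variable and Cauchy's estimate give
\[
\int\log|A|\,d\omega\ge\log|A(\zeta_1,\zeta_2)|\ge\log\big(\varrho^{2D}\norm A_\infty\big)\ge\log\norm A_\infty-2D^{2/3}.
\]
On the unit torus, $|g|\le B:=2n^2$. For fixed $z_2$, Jensen's formula gives
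\[
\int\log\frac B{|g|}\,d\omega_{\zeta_1}\le\frac2\phi\int\log\frac B{|g|}\,dm(z_1)\le\frac2\phi\log\frac B{|g_0(z_2)|}.
\]
Integrating in $z_2$ and applying \eqref{eq:onevar} to $g_0$, we obtain $\int\log|g|\,d\omega\ge-\frac2\phi(\log B+K/\phi)$. Finally, $A*g$ has at most $4n^2$ nonzero entries, so $\log(4n^2\norm{A*g}_\infty)\ge\int\log|Ag|\,d\omega$. Adding the two lower bounds proves the lemma.
\end{proof}

For the lower bound, we need the response to occur at a pixel that is left unchanged.

\begin{lemma}\label{lem:outside}
There is an absolute constant $K_1\ge1$ with the following property. Let $(\log n)^3\le r\le n$, and let $J\ne0$ be supported in $0<|a|_\infty\le r$. Then there is a set $\Pi\subset\Z^2$ such that:
\begin{enumerate}
\item[(a)] $\Pi$ contains at least a quarter of the points of $[0,R)^2$, for every integer $R\geq1$;
\item[(b)] for every nonzero array $h$ with entries in $\{0,\pm1\}$ supported in $\Pi\cap[0,n)^2$, some $p\notin\Pi$ satisfies $|(J*h)_p|\ge e^{-K_1r^{2/3}}\norm J_1$.
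\end{enumerate}
\end{lemma}

\begin{proof}
For each $j\ge0$ with $2^j\le r$, put $D_j=r/2^j$ and
\[
m_j=\max\{|J_a|:a\in2^j\Z^2\setminus2^{j+1}\Z^2\},\qquad
\kappa_j=e^{-K_0(D_j^{2/3}+D_j^{1/3}\log n)},\qquad\gamma_j=\frac{\kappa_j}{2n^2}.
\]
Summing geometric series gives $\prod_j\gamma_j\ge e^{-O(r^{2/3})}$. Fix the index $j$ that maximizes $m_j\gamma_0\cdots\gamma_j$. Then
\[
m_j\ge e^{-O(r^{2/3})}\norm J_\infty,\qquad m_l\le\gamma_jm_j\quad\text{for }l<j.
\]
Let $\Pi=[0,2^j)^2\cap\Z^2+2^{j+1}\Z^2$, which satisfies (a). Choose $\epsilon\in\{0,1\}^2\setminus\{0\}$ so that the array $A_q=J_{2^j\epsilon+2^{j+1}q}$ has $\norm A_\infty=m_j$. This array is supported in a square of side length $D_j$.

Given $h$, choose $t\in[0,2^j)^2$ for which $g_q=h_{t+2^{j+1}q}$ is not identically zero. Consider the pixel $p=t+2^j\epsilon+2^{j+1}q$, which is not in $\Pi$. The entries of $h$ in $t+2^{j+1}\Z^2$ contribute $(A*g)_q$ to $(J*h)_p$. Every other point of $\Pi$ is incongruent to $t$ modulo $2^j$. The other entries of $h$ therefore act through coefficients $J_a$ with $a\notin2^j\Z^2$, and contribute at most $n^2\gamma_jm_j=\kappa_jm_j/2$ in absolute value. By Lemma~\ref{lem:filter}, $|(A*g)_q|\ge\kappa_jm_j$ for some $q$. For this $q$ we get $|(J*h)_p|\ge\kappa_jm_j/2$. Since $\norm J_1\le(2r+1)^2\norm J_\infty$, (b) follows.
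\end{proof}

\subsection{Why Short Interactions Fail}

Fix an Ising prior \eqref{eq:ising} of range $r$, with $J_0=0$. In this subsection we set
\begin{equation}\label{eq:par}
S=\norm J_1,\qquad k=\lceil4K_1r^{2/3}\rceil,\qquad\theta=\frac1{100\sqrt k},\qquad W=w^2\theta^2,
\end{equation}
and we assume that
\begin{equation}\label{eq:case}
k\le w/1000,\qquad L\le W/20.
\end{equation}
Then $W\ge100k$ and $\log n=o(k)$. Call $h\in\{0,\pm1\}^d$ a \emph{move} at $x$ if $x+2h\in\{-1,1\}^d$. Call it \emph{silent} if $|\hat h(\xi)|\le e^{-k/2}$ whenever $|\xi|_\infty\le\theta$.

The next lemma shows that, if MEM succeeds, silent moves can barely lower the energy.

\begin{lemma}\label{lem:silent}
With high probability, the following holds for all $\alpha>0$. If $x$ is a mode of $\bar\rho$, then $S>0$ and
\begin{equation}\label{eq:nodescent}
H_J(x+2h)-H_J(x)\ge-8nSe^{-k/2}\qquad\text{for every silent move $h$ at $x$}.
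\end{equation}
\end{lemma}

\begin{proof}
Let $v=u+\beta\mathbf 1$ and $M=\norm v_\infty$. By \eqref{eq:field}, $\bar\rho(z)\propto\exp(\ip vz-H_J(z))$. Fix a frequency $\xi^0$ with $\theta/3\le|\xi^0|\le\theta/2$; one exists because $n\theta\to\infty$. We work on the event that
\begin{itemize}
\item $\norm\eta_2\le2\sigma n$ and $|\hat\eta(\xi^0)|\ge\sigma$;
\item $x$ is not constant on any square block of $\lceil\sqrt k\rceil^2$ pixels.
\end{itemize}
This event has high probability, since $\hat\eta(\xi^0)$ is complex Gaussian with variance $\sigma^2d$, and $2d\,2^{-k}\to0$.

\emph{The field is almost band-limited.} By \eqref{eq:symbol}, $e^{-W/8}\le\hat c(\xi^0)\le5e^{-W/18}$. The transform of $C(x-\bar x)$ at $\xi^0$ thus has modulus at most $10de^{-W/18}\le\sigma/2$. It cannot cancel the noise, and \eqref{eq:field} gives
\[
M\ge\frac{|\hat v(\xi^0)|}d\ge\frac{\alpha}{2d}\,e^{-W/8-W/20}>0.
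\]
On the other hand $\norm{\eta+C(x-\bar x)}_2\le4n$, so $\norm{(I-P_\theta)v}_2\le20n\alpha e^{-W/2}$. Comparing these bounds,
\begin{equation}\label{eq:band}
\norm{(I-P_\theta)v}_2\le e^{-k}M.
\end{equation}

\emph{The field is no larger than the interaction.} Suppose that $x$ is a mode. Flipping the pixel $p$ shows that $x_pv_p\ge x_p(J*x)_p\ge-S$. Hence $x_p$ has the sign of $v_p$ whenever $|v_p|>S$.

Extend $P_\theta v$ to a trigonometric polynomial $f$ on $\R^2$, and let $M'=\max|f|\ge(1-e^{-k})M$. By Bernstein's inequality, both partial derivatives of $f$ are bounded by $\theta M'$. So $f$ has constant sign and modulus at least $\frac34M'$ on a square of side $1/(4\theta)=25\sqrt k$ centred at a maximum point of $|f|$. By \eqref{eq:band}, $v$ has constant sign and modulus at least $M/2$ on the pixels of this square. As $x$ is not constant there, we conclude that $0<M\le2S$.

\emph{Silent moves.} If $h$ is silent, Parseval's identity gives $\norm{P_\theta h}_2\le e^{-k/2}$. Therefore
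\[
|\ip vh|\le nMe^{-k/2}+nMe^{-k}\le4nSe^{-k/2}.
\]
Since $x$ is a mode, $H_J(x+2h)-H_J(x)\ge2\ip vh$, and \eqref{eq:nodescent} follows.
\end{proof}

A typical barcode, however, does admit a silent move that lowers the energy by more.

\begin{lemma}\label{lem:descent}
Let $J\ne0$. With high probability, some silent move $h$ at $x$ satisfies
\[
H_J(x+2h)-H_J(x)\le-2Se^{-k/4}.
\]
\end{lemma}

\begin{proof}
Let $R=\lfloor10k^{3/2}\rfloor$, so that $R\theta\le k/10$ and $R+2r=O(w^{3/2})=o(n)$. Take $\Pi$ from Lemma~\ref{lem:outside} and put $T=\Pi\cap[0,R)^2$. Then $|T|\ge20k^3$.

\emph{Pairing the patterns on $T$.} For $z\in\{-1,1\}^T$ and each multi-index $\gamma\in\Z_{\ge0}^2$ with $|\gamma|<k$, consider the moment $\sum_{p\in T}z_p(p/R)^\gamma\in[-R^2,R^2]$. Sort each moment into intervals of length $e^{-k}$. This divides $\{-1,1\}^T$ into at most $(2R^2e^k+1)^{k^2}\le e^{2k^3}$ classes. Pair off the elements of each class, leaving at most one unpaired. At least three quarters of all patterns $z$ then have a partner $z'\ne z$.

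For such a pair, $h=(z'-z)/2$ is silent. Indeed, if $|\xi|_\infty\le\theta$ and $p\in T$, then $|\ip\xi p|\le2R\theta\le k/5$. Expanding $e^{-i\ip\xi p}$ to degree $k-1$ gives
\[
|\hat h(\xi)|\le e^{2R\theta}e^{-k}+R^2\frac{(k/5)^k}{k!}\le e^{-4k/5}+R^2(e/5)^k\le e^{-k/2}.
\]

\emph{One square.} Condition on $x|_T=z$, where $z$ has a partner. This fixes $h$. The energy change is
\[
\Delta=H_J(x+2h)-H_J(x)=2\ip{J*h}x+2\ip h{J*h}.
\]
There is no wrap-around in $J*h$, because $R+2r\le n$. By Lemma~\ref{lem:outside} and \eqref{eq:par}, some pixel $p\notin T$ has $|(J*h)_p|\ge Se^{-k/4}$. The change $\Delta$ is affine in $x_p$ with slope $2(J*h)_p$. For any values of the remaining pixels, at least one of the two values of $x_p$ therefore gives $|\Delta|\ge2Se^{-k/4}$.

Removing the conditioning, the probability that $x|_T$ has a partner and $|\Delta|\ge2Se^{-k/4}$ is at least $3/8$. Exchanging $x|_T$ with its partner preserves the law of $x$ and reverses the sign of $\Delta$. So $\Delta\le-2Se^{-k/4}$ with probability at least $3/16$.

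\emph{Many squares.} This event depends only on the pixels within distance $r$ of $[0,R)^2$. It has $\lfloor n/(R+2r)\rfloor^2\to\infty$ independent translates, and with high probability one of them occurs.
\end{proof}

\subsection{A Prior That Succeeds}

The prior will penalize the energy of a low-pass filtered copy of the image. We first check that such a filter separates a typical barcode from all others.

\begin{lemma}\label{lem:separate}
There is an absolute constant $K_2$ with the following property. Let $(\log n)^3\le r\le\lceil w^{3/2}\rceil$, and let $G$ be an array of sum one supported in $[0,r]^2$. With high probability,
\[
\norm{G*(z-x)}_2\ge\kappa:=e^{-K_2r^{2/3}}\qquad\text{for all }z\in\{-1,1\}^d\setminus\{x\}.
\]
\end{lemma}

\begin{proof}
A \emph{cross} is the union of $r$ consecutive rows and $r$ consecutive columns of the torus. There are $d$ crosses. If an array vanishes on a cross, its periodic convolution with $G$ coincides with a non-periodic one. Since $\norm G_\infty\ge(r+1)^{-2}$, Lemma~\ref{lem:filter} yields a constant $K_2$ such that $\norm{G*g}_2\ge\kappa$ for every nonzero integer array $g$ that is bounded by $2$ and vanishes on a cross.

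Call $h\in\{0,\pm1\}^d\setminus\{0\}$ \emph{bad} if $\norm{G*h}_2<\kappa/2$. A bad array cannot vanish on a cross. Two bad arrays that agree on a cross are equal, by the same bound applied to their difference.

Let $h$ be bad, with $q$ nonzero entries. Each pixel lies in at most a fraction $2r/n$ of the crosses, so some cross contains at most $2rq/n$ of these entries. It contains at least one, whence $q\ge n/(2r)$. This cross and the entries on it determine $h$. The number of bad arrays with $q$ nonzero entries is thus at most
\[
d\,(2d+1)^{2rq/n}\le(2d+1)^{4rq/n}\le2^{q/2},
\]
where we used $r\log n=o(n)$. Each is a move at $x$ with probability $2^{-q}$. So a bad move exists with probability at most $\sum_{q\ge n/(2r)}2^{-q/2}\to0$.
\end{proof}

We can now assemble the proof, beginning with its last part.

\begin{proof}[Proof of Theorem \ref{thm:ising}]
\emph{Part (iii).} There are at most $d/(10w)$ frequencies with $|\xi|^2\le3/(5w)$. At each of them, sort the real and imaginary parts of $\hat x(\xi)$ into intervals of length $e^{-3w/10}$. Each frequency has at most $e^w$ outcomes, so the barcodes fall into at most $e^{d/10}$ classes. At all other frequencies, $\hat c\le5e^{-3w/10}$. Two barcodes in one class therefore satisfy
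\[
\norm{C(x-x')}_2\le12ne^{-3w/10}\le\sigma e^{-w/10},
\]
and the corresponding laws of $b$ are within $e^{-w/10}$ in total variation. If we replace these laws by a single law per class, the success probabilities of an estimator sum to at most one over each class. The estimator thus equals $x$ with probability at most $2^{-d}e^{d/10}+e^{-w/10}$.

\emph{Part (i).} Take $k$ and $W$ as in \eqref{eq:par}. Suppose first that $k>w/1000$. Then $L_r=O(w)$, so $L\le w/10$ if $c_*$ is small. Part (iii), applied to the signs of $\bar x$, gives the claim.

Suppose next that $k\le w/1000$. Then $L_r\le2w^2r^{-2/3}=O(W)$, so \eqref{eq:case} holds if $c_*$ is small. Since $8ne^{-k/2}<2e^{-k/4}$, Lemmas~\ref{lem:silent} and~\ref{lem:descent} show that, with high probability, $x$ is not a mode of $\bar\rho$ for any $\alpha$. By \eqref{eq:mode}, it is not recovered.

\emph{Part (ii).} Replacing $r$ by $\min\{r,\lceil w^{3/2}\rceil\}$ increases $L_r$ by a factor of at most two, so assume $r\le\lceil w^{3/2}\rceil$. We now set
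\[
k=\lceil(K_2+1)r^{2/3}\rceil,\quad\ell=\lfloor r/k\rfloor,\quad\theta=e\pi/\ell,\quad\tau=e^{-2k},\quad s=e^{-w^2\theta^2}.
\]
Let $G$ be the $k$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}^2$. It has sum one and is supported in $[0,r]^2$. A one-dimensional average of length $\ell$ has transform of modulus at most $\min\{1,\pi/(\ell|t|)\}$ at frequency $t\in[-\pi,\pi]$. Hence $|\hat G|\le1$ everywhere, and $|\hat G(\xi)|^2\le\tau$ for $|\xi|_\infty>\theta$. Choose
\begin{equation}\label{eq:prior}
\mu(z)\propto\exp\Big(-\frac1{2\tau}\norm{G*z}_2^2\Big),\qquad\alpha=(\tau s)^{-2}.
\end{equation}
This is an Ising prior of range $r$. We have $2k+w^2\theta^2=O(L_r)$, so $\sigma\le\tau s$ if $c^*$ is large.

Write $G$ also for the convolution matrix, and put $Y=\norm{C(\bar x-x)}_2$. Compare $\bar\rho$ with the point mass at $x$ in \eqref{eq:mem}. The Shannon entropy of $\bar\rho$ is at most $d\log2$, so
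\[
\frac1{2\tau}\E_{\bar\rho}\norm{G(X-x)}_2^2+\frac1\tau\ip{G^TGx}{\bar x-x}+\frac\alpha2\norm{b-C\bar x}_2^2\le d\log2+\frac\alpha2\norm\eta_2^2.
\]
By \eqref{eq:symbol}, $\norm{P_\theta(\bar x-x)}_2\le Y/s$. Splitting the inner product into low and high frequencies gives
\[
|\ip{G^TGx}{\bar x-x}|\le nY/s+2\tau d.
\]
Also $\norm{b-C\bar x}_2^2\ge Y^2/2-\norm\eta_2^2$. On the event $\norm\eta_2\le2\sigma n$, we obtain
\[
\frac1{2\tau}\E_{\bar\rho}\norm{G(X-x)}_2^2\le d\log2+\alpha\norm\eta_2^2+2d+\Big(\frac{nY}{\tau s}-\frac{\alpha Y^2}4\Big)\le8d,
\]
because $\alpha\norm\eta_2^2\le4d$ and the bracket is at most $d$. Lemma~\ref{lem:separate} and Markov's inequality now give $\bar\rho(X\ne x)\le16\tau d/\kappa^2$ with high probability. By \eqref{eq:mode},
\[
\norm{\bar x-x}_1\le32d^2e^{-2r^{2/3}}\le e^{-r^{2/3}}<1.\qedhere
\]
\end{proof}

\section{Product Priors and General Markov Priors}\label{sec:general}

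The previous section used translation invariance and pairwise interactions. The next bound needs neither.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:regime} and fix $\varepsilon\in(0,\pi)$. Each of the following holds with high probability, simultaneously for all $\alpha>0$.
\begin{enumerate}
\item[(i)] Let $L\le(\pi-\varepsilon)w^2$. For any given product prior, thresholding $\bar x$ at any fixed levels gets at least $\delta d$ pixels wrong, where $\delta>0$ depends only on $\varepsilon$. If $L=o(w^2)$, this holds for every fixed $\delta<1/2$.
\item[(ii)] Let $r\le\sqrt w$ and $L\le(\pi-\varepsilon)w^2/(r+1)^2$. For any given Markov prior of range $r$, MEM does not recover $x$.
\end{enumerate}
\end{theorem}

The proof counts the sign patterns that the field \eqref{eq:field} can produce. We use the Sauer--Shelah lemma \cite{Sauer}: a family of subsets of an $N$-element set that shatters no set of size $q+1$ has at most $\sum_{j\le q}\binom Nj$ members. Here a set $T$ is \emph{shattered} if each of its subsets is the intersection of $T$ with a member of the family.

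\begin{lemma}\label{lem:count}
Let $C$ be any nonsingular matrix, with singular values $s_1\ge\dots\ge s_d$. Let $\Lambda$ be a set of $N$ pixels, and let $a\in[-\infty,\infty]^\Lambda$. Let $m,k\ge1$ satisfy $m+k<N$ and
\begin{equation}\label{eq:noise}
\sigma\ge5\sqrt{d/k}\;4^{N/k}s_{m+1}.
\end{equation}
Let $\mathcal F(\eta)$ be the family of all sets $\{p\in\Lambda:u_p>a_p\}$, where $u=\alpha C^T(\eta+Cy)$, $\alpha>0$ and $\norm y_2\le3\sqrt d$. With probability at least $1-2^{-N}$, this family has at most $\sum_{j\le m+k}\binom Nj$ members.
\end{lemma}

\begin{proof}
A pixel with infinite $a_p$ belongs to no shattered set. Let $a'\in\R^d$ agree with the finite entries of $a$ and vanish elsewhere. Consider the convex set
\[
\mathcal V=\{C^T(\eta+Cy)-\gamma a':\ \norm y_2\le3\sqrt d,\ \gamma\in\R\}.
\]
Suppose that a set $T$ of size $m+k+1$ is shattered. Then each subset of $T$ equals $\{p\in T:v_p>0\}$ for some $v\in\mathcal V$. Choose one such $v$ for each subset. The convex hull of their restrictions to $T$ contains zero. Otherwise some $f\in\R^T$ would have positive inner product with all of them, which fails for the subset $\{p:f_p<0\}$. So some element of $\mathcal V$, with parameters $y$ and $\gamma$, vanishes on $T$.

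Consider the vectors $f$ supported in $T$ that are orthogonal to $a'$ and to the first $m$ right singular vectors of $C$. Their images $g=Cf$ fill a space $E_T$ of dimension at least $k$, which does not depend on $\eta$. Each $g\in E_T$ satisfies $\ip g{\eta+Cy}=0$ and $\norm{C^Tg}_2\le s_{m+1}\norm g_2$. Hence the projection of $\eta$ onto $E_T$ has norm at most $3s_{m+1}\sqrt d$.

By the Chernoff bound $\Pr(\chi_k^2\le tk)\le(et)^{k/2}$ and \eqref{eq:noise}, this has probability at most $4^{-N}$. Sum over the at most $2^N$ sets $T$ and apply the Sauer--Shelah lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For (i), put $r=0$. Let $\Lambda$ be a grid of $N=\lfloor n/(r+1)\rfloor^2$ pixels at mutual distance greater than $r$. By hypothesis, $L\le2\pi tw^2/(r+1)^2$ for a fixed $t<\frac12$. Fix $t<t_1<t_2<\frac12$, and let $m$ be the number of frequencies with $|\xi|^2\le4\pi t_1/(r+1)^2$. Then
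\[
m=(t_1+o(1))N,\qquad s_{m+1}\le5e^{-2\pi t_1w^2/(r+1)^2}.
\]
With $k=\lfloor t_2N\rfloor-m$, the factor multiplying $s_{m+1}$ in \eqref{eq:noise} is $O(r+1)$. The ratio $\sigma/s_{m+1}$ grows at least exponentially in $w$, so \eqref{eq:noise} holds. For each fixed $a$, therefore, $|\mathcal F(\eta)|\le e^{N\mathsf h(t_2)}$ with probability at least $1-2^{-N}$, where $\mathsf h$ is the binary entropy function. Since $\norm{x-\bar x}_2\le3\sqrt d$, the set $\{p\in\Lambda:u_p>a_p\}$ formed from \eqref{eq:field} belongs to $\mathcal F(\eta)$ for every $\alpha$.

For a product prior, $\bar x_p$ is a continuous nondecreasing function of $u_p$ alone. Thresholding $\bar x$ thus produces $\{p:u_p>a_p\}$ for a fixed $a$. The barcode is independent of $\mathcal F(\eta)$. It lies within Hamming distance $\delta N$ of this family with probability at most
\[
2^{-N}+\exp\big(N(\mathsf h(t_2)+\mathsf h(\delta)-\log2)\big).
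\]
This tends to zero for small $\delta$. If $L=o(w^2)$, then $t_2$ can be taken as small as we wish, and any $\delta<\frac12$ is allowed. This proves (i).

For a Markov prior, condition on the pixels of $x$ outside $\Lambda$. For $p\in\Lambda$, let $2a_p$ be the increase in $H$ when pixel $p$ changes from $-1$ to $1$. It depends only on the pixels we have conditioned on. If $x$ is recovered, it is the unique mode of $\bar\rho$, so $x_p(u_p-a_p)>0$ for all $p\in\Lambda$. Then $\{p\in\Lambda:x_p=1\}\in\mathcal F(\eta)$, and the bound above with $\delta=0$ proves (ii).
\end{proof}

\begin{remark}
The order $w^2$ in part (i) is attained. Take the uniform prior on $\{-1,1\}^d$ and $\alpha=\sigma^{-2}$. Comparison with the point mass at $x$ gives $\norm{C(\bar x-x)}_2\le2\norm\eta_2+\sigma\sqrt{2d\log2}$. With high probability, then, $\norm{\bar x-x}_1\le6d\sigma e^{\pi^2w^2}$. So MEM recovers $x$ once $L\ge(\pi^2+\varepsilon)w^2$.
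\end{remark}

\section{What the Prior Can and Cannot Do}\label{sec:role}

The prior \eqref{eq:prior} favours barcodes with little low-frequency content, although the true barcode has no such tendency. Its purpose is to make the energy strictly convex in the frequencies that survive the blur. A mixture of barcodes with the correct blurred mean then pays for its variance, and the single true barcode is preferred.

For a given range, this prior does not depend on the kernel. The proof of Theorem~\ref{thm:ising}(ii) uses only the bound $|\hat c|\ge s$ on the square $|\xi|_\infty\le\theta=O(r^{-1/3})$. It therefore applies to any convolution with this property, provided $\sigma\le\tau s$.

Lemma~\ref{lem:count} holds for every nonsingular matrix. With $N=d$, it shows that product priors misread a positive fraction of a random barcode once $\sigma$ exceeds a constant $K(\varepsilon)$ times $s_{\lceil(1/2-\varepsilon)d\rceil}$. In the constant $2/\sigma_{\min}(C)$, a product prior can thus at best replace the smallest singular value by one near the median. A finder pattern occupying $o(d)$ pixels leaves Theorem~\ref{thm:general}(i) unchanged: take $\Lambda$ to be the remaining pixels.

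Three limitations should be stated.
\begin{itemize}
\item The MEM problem with prior \eqref{eq:prior} is convex, but its dual involves an Ising partition function that we do not know how to evaluate efficiently.
\item For correlated priors, the lower bounds concern the criterion $\norm{\bar x-x}_1<1$. They do not exclude reconstructions with a small fraction of errors, or further processing of $\bar x$. Preprocessing of $b$ is covered only by Theorem~\ref{thm:ising}(iii).
\item For inhomogeneous or higher-order Markov priors of range $r\ge(\log n)^3$, we locate the threshold only between the orders $w^2r^{-2}+w$ and $w^2r^{-2/3}+w$. Whether such priors can beat Ising priors remains open.
\end{itemize}

\section{Conclusion}

For random barcodes under a wide Gaussian blur, in the regime \eqref{eq:regime}, the noise that MEM tolerates depends on how far the interactions of its prior reach. Independent pixels leave the exponent at order $w^2$, even when they describe the image exactly. Translation-invariant Ising priors of range $r\ge(\log n)^3$ lower it to order $w^2r^{-2/3}+w$, and no further. At range $w^{3/2}$ they reach the order $w$, which no method can improve.

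\end{document}
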